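# Tight Approximation Bounds for Spherical k-means on Nonnegative Data under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Spherical k-means* (Dhillon and Modha, 2001) asks for $k$ unit centers that maximize the total cosine similarity to a set of nonnegative document vectors. Seeding algorithms, such as the one-pass Markov chain method of (Pratap et al., 2018), are analysed through a dissimilarity cost, and their guarantees are uninformative when cosines are small. We study the similarity itself, for documents with at most $s$ distinct words.

For every fixed $s$ and $k$, a randomized polynomial-time algorithm attains the ratio $1/\sqrt{2s-1}-\epsilon$. Under the Small-Set Expansion Hypothesis, this constant is optimal for every $s\ge2$ as $k$ grows. Under the same hypothesis, the best ratio for each fixed pair $(s,k)$ is, up to an absolute constant,
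$$\sqrt{\frac{\ln (ek)}{t\,\ln (ek/t)}},\qquad t=\min(s,k).$$
When every word carries a sufficiently small share of the corpus, a one-pass algorithm approaches the ratio $1/\sqrt{2s-1}$. On all nonnegative inputs, the ratio $1/(7\sqrt s)$ is attained in nearly linear time.

**Keywords:** Spherical k-means; Document clustering; Sparse data; MinHash; Hardness of approximation.

## 1. Introduction

In the bag-of-words model a document is a nonnegative vector with one coordinate per word, usually scaled to unit length. Given documents $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d_{\ge0}$, Spherical k-means asks for a set $\mathbf C$ of at most $k$ unit vectors that maximizes
$$Q(\mathbf C)=\sum_{i=1}^n\max_{c\in\mathbf C}\langle x_i,c\rangle .$$
We denote the maximum by $\mathrm{OPT}$. The objective is one of the segmentation problems of (Kleinberg et al., 1998). (Dhillon and Modha, 2001) applied it to text, using a Lloyd-type heuristic that has no approximation guarantee.

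### 1.1. Initial seeding and the similarity objective

(Endo and Miyamoto, 2015) adapted k-means++ (Arthur and Vassilvitskii, 2007) to the sphere. (Pratap et al., 2018), following (Bachem et al., 2016), reduced its $k$ passes to one. Both analyses bound the cost $\alpha n-Q(\mathbf C)$, with $\alpha=3/2$, by $4(\log k+2)$ times its optimum. The one-pass analysis has an additive error as well.

For nonnegative documents and centers this cost lies between $n/2$ and $3n/2$, so every clustering meets the bound. Even with $\alpha=1$, every clustering would meet it unless $\mathrm{OPT}>7n/8$. Text is far from that regime: the costs in Tables 2 and 3 of (Pratap et al., 2018) correspond to average cosines between $0.11$ and $0.42$.

This leaves open what fraction of the optimal similarity an efficient algorithm can guarantee, and whether sparsity helps.

### 1.2. Our contribution

We answer these questions in terms of $k$ and the sparsity $s$.

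- We find the exact worst-case ratio for each $s$ as $k$ grows, and the order of the ratio for every pair $(s,k)$. The hardness results assume the Small-Set Expansion Hypothesis (SSEH), stated in Section 2.2.
- We give seeding algorithms whose running time does not grow with $k$. All our algorithmic guarantees are unconditional.

All data below are nonnegative. We call $\mathcal X$ *$s$-sparse* if each document has at most $s$ nonzero entries. Put
$$\sigma=\sum_i x_i,\qquad b=\|\sigma\|,\qquad \mathrm{FM}=\sigma/b,\qquad \lambda=\max_v \mathrm{FM}_v^2,\qquad \theta_s=\frac1{\sqrt{2s-1}} .$$
Thus $\mathrm{FM}$ is the Fisher mean. An algorithm has *ratio* $r$ if $\mathbb E\,Q(\mathbf C)\ge r\cdot\mathrm{OPT}$.

**Theorem 1** *Fix $s\ge2$ and $\epsilon>0$.*

*(a) For every fixed $k$, a randomized polynomial-time algorithm has ratio $\theta_s-\epsilon$ on $s$-sparse data.*

*(b) Assume SSEH. For every sufficiently large fixed $k$, it is NP-hard to approximate $\mathrm{OPT}$ within $\theta_s+\epsilon$ on $s$-sparse unit vectors. This holds even when $\lambda$ is below any prescribed positive constant.*

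**Theorem 2** *Let $t=\min(s,k)$ and*
$$\tau(s,k)=\sqrt{\frac{\ln(ek)}{t\ln(ek/t)}} .$$
*There are absolute constants $c_0,C_0>0$ such that the following hold for every fixed $s$ and $k$.*

*(a) A randomized polynomial-time algorithm has ratio $c_0\tau(s,k)$ on $s$-sparse data.*

*(b) Assume SSEH. If $C_0\tau(s,k)<1$, it is NP-hard to approximate $\mathrm{OPT}$ within $C_0\tau(s,k)$ on $s$-sparse unit vectors.*

**Theorem 3** *Let $s$ and $k$ be part of the input. Let $\mathcal X$ be $s$-sparse, with $\mathrm{nnz}$ nonzero entries in total.*

*(a) Algorithm 1 makes one pass, takes $O(\mathrm{nnz}+d)$ time, and satisfies*
$$\mathbb E\,Q(\mathbf C)\ \ge\ \frac{\theta_s\sqrt k\,b}{\sqrt{1+2sk\lambda}}\ \ge\ \frac{\theta_s}{\sqrt{1+2sk\lambda}}\,\mathrm{OPT}.$$

*(b) A randomized algorithm has ratio $1/(7\sqrt s)$ and takes $O((\mathrm{nnz}+d)\log d)$ time.*

**Remark 1** Algorithm 1 uses only the Fisher mean of the corpus. It never records which words occur together. Yet under SSEH, no polynomial-time algorithm has a better worst-case ratio in the limit of large $k$ and small $sk\lambda$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

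**Remark 2** For $s\ge k$ we have $\tau=\sqrt{\ln(ek)/k}$, so sparsity does not help. For $k\ge s^2$ we have $\tau\le\sqrt{2/s}$, so Theorem 3(b) is optimal up to a constant under SSEH.

### 1.3. Comparison with earlier work

The single center $\mathrm{FM}$ has ratio $1/\sqrt k$. We know of no stronger published multiplicative guarantee on $Q$ for general $k$, and no matching hardness result. Recent work on seeding concerns the dissimilarity cost (Shah et al., 2025; Reddy, 2026). The methods of (Schubert et al., 2021) and (Knittel et al., 2021) accelerate the Lloyd-type iterations. (Khot and Naor, 2009) study kernel clustering, whose basic case maximizes the sum of *squared* norms of the cluster sums. That objective admits a constant ratio, whereas under SSEH ours does not.

Several ingredients come from earlier work.

- Ranking words at random is the MinHash idea of (Broder, 1997).
- The constant $\theta_s$ comes from a classical Cauchy–Schwarz bound on expected maxima (Gumbel, 1954; Hartley and David, 1954).
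- Gaussian rounding with a spreading constraint follows work on unique games and graph partitioning (Charikar et al., 2006; Bansal et al., 2014).
- The link between small-set expansion and moment bounds is due to (Barak et al., 2012).
- Symmetrized tuples of vertices are used in (Raghavendra et al., 2012). Their Gaussian behaviour goes back to (Dynkin and Mandelbaum, 1983).

**Organization of the paper:** Section 2 collects the facts we use. Section 3 presents the algorithms, and Section 4 proves the matching hardness results. Section 5 gives applications, and Section 6 concludes.

## 2. Background

Vectors carry the Euclidean norm. Functions on a probability space carry the $L^2$ norm unless a subscript says otherwise. Running times count arithmetic operations and powers at unit cost.

### 2.1. Spherical k-means on nonnegative data

Our algorithms allow documents of any length. Centers may be taken nonnegative. We may also allow centers of norm less than one, since normalizing them only increases $Q$.

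For a partition $S_1,\dots,S_k$ of the documents, let $z_j=\sum_{i\in S_j}x_i$. Then $\mathrm{OPT}$ is the maximum of $\sum_j\|z_j\|$ over partitions, attained with centers $z_j/\|z_j\|$. Nonnegativity gives $\sum_j\|z_j\|^2\le b^2$, so
$$b\le \mathrm{OPT}\le\sqrt k\,b. \tag{1}$$

Replacing entries of documents by zero cannot increase $Q$. If the words are split into sets $H$ and $L$, with restricted data sets $\mathcal X_H$ and $\mathcal X_L$, then
$$\mathrm{OPT}(\mathcal X)\le \mathrm{OPT}(\mathcal X_H)+\mathrm{OPT}(\mathcal X_L). \tag{2}$$

Finally, suppose $h_j(i)\ge0$ and $\sum_jh_j(i)\le1$ for each $i$. The centers obtained by normalizing the vectors $\sum_i h_j(i)x_i$ satisfy
$$Q\ge\sum_j\Big\|\sum_ih_j(i)x_i\Big\|. \tag{3}$$

### 2.2. Small-set expansion

A weighted graph is a symmetric probability distribution $w$ on $V\times V$. Let $\mu$ be its marginal and $P$ its random walk operator on $L^2(\mu)$. The *expansion* of $S\subseteq V$ is $1-w(S\times S)/\mu(S)$.

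SSEH (Raghavendra and Steurer, 2010) asserts that for every $\epsilon>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of regular graphs:

- some set of measure $\delta$ has expansion at most $\epsilon$;
- every set of measure $\delta$ has expansion at least $1-\epsilon$.

**Theorem 4 (Raghavendra et al., 2012)** *Assume SSEH. For every sufficiently small $\epsilon>0$ there is $\omega=\omega(\epsilon)>0$ such that, for all integers $q\ge2$ and all $\gamma>0$, it is NP-hard to distinguish the following cases for a weighted graph.*

- *YES: there is a partition $S_1,\dots,S_q$ of $V$ with $\mu(S_j)=1/q$ and $w(S_j\times S_j)\ge(1-2\epsilon)/q$ for all $j$.*
- *NO: $w(S\times S)\le\mu(S)^{1+\omega}+\gamma$ for all $S\subseteq V$.*

Their main theorem states the NO case using the expansion of the Gaussian graph with correlation $1-\epsilon/2$. The form above follows from it, because at correlation $\rho$ a Gaussian set of measure $m$ has noise stability at most $m^{2/(1+\rho)}$.

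## 3. Our algorithms – seeding *via* random word ranks

### 3.1. Ranking the words

Give the words independent uniform ranks $U_v\in[0,1]$, and put
$$\xi_v=\sqrt{2s-1}\;U_v^{\,s-1}.$$
Then $\mathbb E\,\xi_v^2=1$ and $\xi_v^2\le2s-1$.

> **Algorithm 1: One-pass seeding from the Fisher mean.**
>
> **Input:** $s$-sparse data $\mathcal X$, number of clusters $k$.
> **Output:** A set $\mathbf C$ of at most $k$ centers with disjoint supports.
>
> 1. Compute $\mathrm{FM}$ in one pass and discard unused words.
> 2. Put word $v$ in group $V_j$ if $\sum_{u\le v}\mathrm{FM}_u^2\in\big(\frac{j-1}k,\frac jk\big]$.
> 3. Draw the multipliers $\xi_v$.
> 4. For each nonempty $V_j$, output the vector $(\xi_v\mathrm{FM}_v)_{v\in V_j}$, normalized.

**Intuition:** The $s$ words of a document may fall into $s$ different groups, and the document can use only one center. Without the multipliers this loses a factor $s$. The multipliers preserve the expected squared norm of each center, while moving its weight to the words that are likely to be ranked first in a document.

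For a set $L$ of words and a document $x$, let $x'$ be obtained by deleting all words of $x$ in $L$ except the highest-ranked one. Write $\mathcal X'$ for the resulting data set.

**Lemma 5** *Let $c\ge0$ be nonzero, with $\|c\|^2\le B$ and $c_v^2\le\delta$ for all $v\in L$. Let $\tilde c_v=\xi_vc_v$ for $v\in L$, and $\tilde c_v=c_v$ otherwise. Then for every $s$-sparse $x\ge0$,*
$$\mathbb E\,\frac{\langle x',\tilde c\rangle}{\|\tilde c\|}\ \ge\ \frac{\theta_s\,\langle x,c\rangle}{\sqrt{B+(2s-1)\delta}} .$$

**Proof** We bound the contribution of each word $v$ of $x$. If $v\notin L$, it is at least $x_vc_v/\sqrt B$, because $\mathbb E\|\tilde c\|^2\le B$ and $y\mapsto y^{-1/2}$ is convex.

Let $v\in L$ and fix $U_v=u$. The word $v$ is kept with probability at least $u^{s-1}$. Conditioned on its being kept, every other rank is uniform on $[0,u]$ or on $[0,1]$. Hence the conditional mean of $\|\tilde c\|^2$ is at most $B+(2s-1)\delta$. By convexity again, $v$ contributes at least
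$$\frac{x_vc_v}{\sqrt{B+(2s-1)\delta}}\int_0^1\sqrt{2s-1}\,u^{2s-2}\,du .$$
The integral equals $\theta_s$. ■

**Proof of Theorem 3(a).** Let $L$ contain all words, and let $c_j$ be the restriction of $\sqrt k\,\mathrm{FM}$ to $V_j$. Lemma 5 applies with $B=1+k\lambda$ and $\delta=k\lambda$.

Each $x_i'$ has one word, and the groups are disjoint. Therefore $Q(\mathbf C)\ge\sum_{i,j}\langle x_i',\tilde c_j\rangle/\|\tilde c_j\|$. Since $\sum_{i,j}\langle x_i,c_j\rangle=\sqrt k\,b$, the lemma gives the first inequality. The second follows from (1). ■

### 3.2. Handling frequent words

**Proof of Theorem 3(b).** Fix optimal centers $c_j$ and an optimal assignment $J$. Write $c_j=a_j+\ell_j$, where $a_j$ consists of the coordinates whose squares exceed $1/s$. Put
$$A_1=\sum_i\langle x_i,a_{J(i)}\rangle,\qquad A_2=\sum_i\langle x_i,\ell_{J(i)}\rangle ,$$
so that $\mathrm{OPT}=A_1+A_2$. The algorithm returns the better of two solutions.

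*Single words as centers.* Suppose that each $c_j$ is replaced by a coordinate vector $e_v$, chosen with probability $c_{jv}^2$. The expected value is at least $\sum_{i,v}x_{iv}c_{J(i)v}^2\ge A_1/\sqrt s$.

The function $W\mapsto\sum_i\max_{v\in W}x_{iv}$ is monotone and submodular. The threshold greedy algorithm of (Badanidiyuru and Vondrák, 2014) attains half of its maximum over $k$-sets using $O(\log d)$ sweeps through the words. Each sweep takes $O(\mathrm{nnz}+d)$ time. This solution has value at least $A_1/(2\sqrt s)$.

*One word per document.* Form $\mathcal X'$ with $L$ containing all words. Lemma 5, applied to each nonzero $\ell_j$ with $B=1$ and $\delta=1/s$, gives
$$\mathbb E\,\mathrm{OPT}(\mathcal X')\ge A_2/\sqrt{6s}.$$

Sort the word totals of $\mathcal X'$ as $\sigma'_1\ge\sigma'_2\ge\cdots$, and deal the words in rotation into $k$ groups $V_j$. Taking the normalized restrictions $\sigma'_{V_j}$ as centers gives value $\sum_j\|\sigma'_{V_j}\|$ on $\mathcal X'$. The ordering implies
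$$\|\sigma'_{V_j}\|\ge\sigma'_j\qquad\text{and}\qquad \|\sigma'_{V_j}\|^2\ge\frac1k\sum_{v>k}(\sigma'_v)^2 .$$
By (1) and (2),
$$\mathrm{OPT}(\mathcal X')\le\sum_{v\le k}\sigma'_v+\Big(k\sum_{v>k}(\sigma'_v)^2\Big)^{1/2}.$$
So this solution has value at least $\mathrm{OPT}(\mathcal X')/2$.

For the better of the two solutions, $\mathrm{OPT}\le(2+2\sqrt6)\sqrt s\;\mathbb E\,Q\le7\sqrt s\;\mathbb E\,Q$. ■

**Proof of Theorem 1(a).** Let $L=\{v:\sigma_v\le\epsilon^2b/(k\sqrt{2s})\}$. Its complement $H$ has at most $2sk^2/\epsilon^4$ words.

Optimal clusters with $\|z_j\|<\epsilon b/k$ contribute at most $\epsilon\,\mathrm{OPT}$ in total. Every other optimal center has $c_{jv}^2\le\epsilon^2/(2s)$ on $L$. Lemma 5 therefore gives
$$\mathbb E\,\mathrm{OPT}(\mathcal X')\ge\frac{(1-\epsilon)\theta_s}{\sqrt{1+\epsilon^2}}\,\mathrm{OPT}.$$

We solve $\mathcal X'$ to within $\epsilon b$. Let $g=1/\lceil\sqrt d/\epsilon\rceil$. Rounding all center coordinates down to multiples of $g$ loses at most $g\|\sigma\|_1\le\epsilon b$. Enumerate the rounded coordinates on $H$; there are polynomially many choices.

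Each document of $\mathcal X'$ has at most one word in $L$. So the remaining objective is a constant plus a sum over $v\in L$ of terms that depend only on $(c_{1v},\dots,c_{kv})$. A dynamic program maximizes this sum. Its state is the vector of $k$ squared norms used so far, in units of $g^2$. The resulting ratio is at least $\theta_s-3\epsilon$, and we rescale $\epsilon$. ■

**Remark 3** If $s$ is fixed and $k$ is part of the input, the ratio $1/(\sqrt{2s-1}+2)$ is attainable in polynomial time. In the proof of Theorem 3(b), split the centers at $\epsilon/s$ instead of $1/s$.

Each $a_j$ then has at most $s/\epsilon$ coordinates. Greedy selection among the polynomially many such grid vectors gives $(1-1/e)(A_1-\epsilon b)$. The one-word instance asks to schedule jobs of sizes $(\sigma'_v)^2$ on $k$ machines, maximizing the sum of the square roots of the loads. This problem has a polynomial-time approximation scheme (Alon et al., 1998), which gives $(1-O(\epsilon))\theta_sA_2$. Since $e/(e-1)<2$, the claim follows for small $\epsilon$.

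### 3.3. Long documents: soft assignment *via* Gaussian weights

The next lemma applies when $\mathrm{OPT}$ is close to the upper bound in (1). It does not use sparsity.

**Lemma 6** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, and suppose $\eta=\mathrm{OPT}^2/(kb^2)\ge1/\ln k$. Then a randomized algorithm, polynomial in $n$, $d$ and $k$, achieves*
$$\mathbb E\,Q\ge \tfrac14\, b\,k^{\eta/200}.$$

**Proof** Scale so that $b=1$. The numbers $G_{il}=\langle x_i,x_l\rangle$ form a symmetric probability distribution on pairs of documents, with marginal $\pi_i=\langle x_i,\sigma\rangle$. Hence for every function $h$,
$$\Big\|\sum_ih(i)x_i\Big\|^2=\sum_{i,l}G_{il}h(i)h(l)\le\sum_i\pi_ih(i)^2. \tag{4}$$

*Relaxation.* Consider the semidefinite program
$$\max\sum_{i,l}G_{il}Y_{il}\quad\text{subject to}\quad Y\succeq0,\quad 0\le Y_{il}\le1,\quad \sum_{i,l}\pi_i\pi_lY_{il}\le k^{-1/2}.$$
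Fewer than $\sqrt k$ optimal clusters have $\pi(S_j)>k^{-1/2}$. By (4) and Cauchy–Schwarz they contribute at most $k^{1/4}$, which is at most $\mathrm{OPT}/2$ for large $k$.

The sum of $\mathbf 1_{S_j}\mathbf 1_{S_j}^T$ over the other clusters is feasible. Its value is at least $(\mathrm{OPT}/2)^2/k=\eta/4$. We can therefore compute a feasible $Y$ of value at least $\eta/5$.

*One cluster.* Put $\beta^2=(\ln k)/20$ and draw $g\sim N(0,Y)$. Define
$$h(i)=\exp(\beta g_i-\beta^2Y_{ii}/2),\qquad Z=\Big\|\sum_ih(i)x_i\Big\|.$$
For any indices, $\mathbb E\prod_ah(i_a)=\exp(\beta^2\sum_{a<a'}Y_{i_ai_{a'}})$. By Jensen's inequality,
$$m:=\mathbb EZ^2=\sum_{i,l}G_{il}e^{\beta^2Y_{il}}\ge k^{\eta/100}\ge1 .$$

To compute $\mathbb EZ^4$, take two independent pairs from $G$. Let $W\in[0,4]$ be the sum of the four entries of $Y$ that join the two pairs. The last constraint gives $\mathbb EW\le4k^{-1/2}$, and convexity gives $e^{\beta^2W}\le1+\frac W4e^{4\beta^2}$. Therefore
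$$\mathbb EZ^4\le m^2+e^{6\beta^2}k^{-1/2}\le2m^2 .$$
Hölder's inequality now yields $\mathbb EZ\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{m/2}$.

*All clusters.* Draw independent copies $h_1,\dots,h_k$ of $h$. Call document $i$ *bad* if $\sum_jh_j(i)>2k$. By Chebyshev's inequality this has probability at most $k^{-19/20}$. Since $\mathbb Eh_j(i)^4\le k^{6/20}$, inequality (4) and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_{i\text{ bad}}h_j(i)x_i\Big\|\le\big(k^{6/20}k^{-19/20}\big)^{1/4}\le\frac15$$
for large $k$. Apply (3) with weights $h_j(i)/(2k)$ on the remaining documents. This gives $\mathbb E\,Q\ge\frac12\big(\sqrt{m/2}-\frac15\big)\ge\sqrt m/4$. ■

**Putting it all together – Proof of Theorem 2(a).** We have $\tau\le1$, so for $k<\max(k_0,3)$ the center $\mathrm{FM}$ suffices. Otherwise let $H=\{v:\sigma_v>b/k^2\}$, and let $L$ be its complement. By (2), it is enough to achieve $\Omega(\tau)$ times the optimum of each of $\mathcal X_H$ and $\mathcal X_L$. The algorithm returns the best of all candidates below.

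Since $|H|\le k^4$, grid enumeration solves $\mathcal X_H$ to within $b/2$. Together with $\mathrm{FM}$, whose value is $b$, this gives at least $\frac23\mathrm{OPT}(\mathcal X_H)$.

Let $b_L$ be the norm of the sum of $\mathcal X_L$. If $b_L\le b/\sqrt k$, then $\mathrm{OPT}(\mathcal X_L)\le b$ and we are done. Otherwise $\mathcal X_L$ has $\lambda\le k^{-3}$. We then achieve expected value at least
$$b_L\sqrt{k/(6t)}, \tag{5}$$
by Theorem 3(a) if $s\le k$, and by the Fisher mean if $s>k$. Put
$$\Lambda=\ln(ek/t),\qquad \eta=\frac{\mathrm{OPT}(\mathcal X_L)^2}{kb_L^2},\qquad y=\frac{\eta\ln(ek)}\Lambda .$$
Then $\tau\cdot\mathrm{OPT}(\mathcal X_L)=b_L\sqrt{yk/t}$. If $y\le400$, the bound (5) suffices.

If $y>400$, then $\eta\ln k\ge y\Lambda/2\ge1$. Lemma 6 gives expected value at least
$$\frac{b_L}4e^{y\Lambda/400}\ \ge\ \frac{b_L}4e^{\Lambda/2}e^{y/800}\ \ge\ \frac{b_L}{80}\sqrt{yk/t}.\qquad■$$

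**Complexity of the algorithm:** Only the enumeration on $H$ is exponential in $k$. If $s\ge k$, the same argument works with $H=\emptyset$. If $k\ge s^2$, Theorem 3(b) can be used instead. In both ranges the running time is polynomial in $k$ as well.

## 4. Matching hardness results

### 4.1. From random walks to documents

Let $(\Omega,\nu)$ be a finite probability space of words. Let $(w_1,\dots,w_s)$ be a random tuple with all marginals equal to $\nu$ and with support of polynomial size. Define
$$\mathrm{Val}=\max\ \mathbb E\max_{j\le k}\frac1s\sum_{a=1}^sf_j(w_a),$$
where the outer maximum is over functions $f_j\ge0$ with $\|f_j\|_{L^2(\nu)}\le1$. Constant functions show that $\mathrm{Val}\ge1$.

This quantity is a Spherical k-means optimum. Map each tuple to the $s$-sparse vector $y=\frac1s\sum_ae_{w_a}/\sqrt{\nu(w_a)}$, and map $f$ to the center $c=f\sqrt\nu$. Then $\|c\|=\|f\|$ and $\langle y,c\rangle=\frac1s\sum_af(w_a)$.

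For each tuple, include $\lfloor M\cdot\Pr[\text{tuple}]\cdot\|y\|\rfloor$ copies of the unit vector $y/\|y\|$. There are at most $M\sqrt{|\Omega|}$ documents. Rounding changes $\mathrm{OPT}$ and $\sigma$ by at most the number of tuples. For a large enough polynomial $M$ we thus have
$$\mathrm{OPT}/M=\mathrm{Val}+o(1),\qquad \lambda=\max_{w\in\Omega}\nu(w)+o(1).$$
Rounding the entries to polynomial precision has a similarly negligible effect. It therefore suffices to prove gaps for $\mathrm{Val}$.

Both reductions use the following consequence of the NO case. Here $\mathbf 1_B$ also denotes multiplication by the indicator of $B$.

**Lemma 7** *Given $\omega>0$ and $\delta\in(0,1)$, there is $\kappa\in(0,\delta^2]$ with the following property. For every $\zeta>0$ and all sufficiently small $\gamma$, each NO graph has a set $Z$ with $\mu(Z)\le\zeta$ such that $P_0=\mathbf 1_{Z^c}P\mathbf 1_{Z^c}$ satisfies*
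$$\|P_0\mathbf 1_B\|=\|\mathbf 1_BP_0\|\le\delta\qquad\text{whenever }\mu(B)\le\kappa .$$

**Proof** Let $\delta_1=\delta^2/8$, and choose $\kappa_1\in(0,1)$ with $(2\kappa_1)^\omega\le\delta_1/2$. Start with $Z=\emptyset$. While some $S\subseteq Z^c$ has $\mu(S)\le\kappa_1$ and $w(S\times S)>\delta_1\mu(S)$, add $S$ to $Z$.

If $\mu(Z)\le\kappa_1$ before a step, then after it
$$\delta_1\mu(Z)\le w(Z\times Z)\le\tfrac12\delta_1\mu(Z)+\gamma .$$
So for small $\gamma$ we have $\mu(Z)\le2\gamma/\delta_1\le\min(\kappa_1,\zeta)$ throughout.

Let $g\ge0$ have norm one and be supported on a subset of $Z^c$ of measure at most $\kappa_1$. Put $r=\langle g,Pg\rangle$. Integrating over the level sets of $g^2$, and then applying Cauchy–Schwarz, gives
$$2(1-\delta_1)\le\mathbb E_{(u,v)\sim w}|g(u)^2-g(v)^2|\le2\sqrt{1-r^2}.$$
Hence $r\le\sqrt{2\delta_1}$. Since $P_0$ is self-adjoint with nonnegative entries, $\|\mathbf 1_{B'}P_0\mathbf 1_{B'}\|\le\sqrt{2\delta_1}$ whenever $\mu(B')\le\kappa_1$.

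Now let $\kappa=\kappa_1/(1+1/\delta_1)$ and $\mu(B)\le\kappa$. The set $B'=B\cup\{u:\Pr_{v\sim P(u,\cdot)}[v\in B]>\delta_1\}$ has measure at most $\kappa_1$. Outside $B'$, Cauchy–Schwarz gives $(P_0\mathbf 1_Bg)^2\le\delta_1P(g^2)$ pointwise, for every $g$. Thus $\|P_0\mathbf 1_B\|\le\sqrt{2\delta_1}+\sqrt{\delta_1}\le\delta$. ■

### 4.2. The exact constant – Proof of Theorem 1(b)

Apply Theorem 4 with $q=k$ and a small parameter $\epsilon'$. Let $\Omega=V\times[R]$, where the constant $R$ is large enough to make $\lambda$ as small as required.

To generate a document, draw $u\sim\mu$. Then draw $w_a=(v_a,r_a)$ independently for $a=1,\dots,s$, with $v_a\sim P(u,\cdot)$ and $r_a$ uniform.

*YES case.* Let $f_j(v,r)=\sqrt k\,\mathbf 1_{S_j}(v)$, and assign the document to the part containing $u$. This gives $\mathrm{Val}\ge(1-2\epsilon')\sqrt k$.

*NO case.* Take $\kappa$, $Z$ and $P_0$ from Lemma 7, and fix feasible $f_1,\dots,f_k$. Put $F=(\sum_jf_j^2)^{1/2}$, so $\|F\|\le\sqrt k$.

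Let $\mathcal E$ be the event that none of $u,v_1,\dots,v_s$ lies in $Z$. By Cauchy–Schwarz, its complement contributes at most $\sqrt{k(s+1)\zeta}$ to the value.

Let $g_j=f_j\mathbf 1\{f_j>1/\kappa\}$. Replacing each $f_j$ by $g_j$ loses at most $1/\kappa$. For nonnegative numbers $y_a$,
$$\Big(\sum_ay_a\Big)^2\le\max_ay_a^2+2\sum_{a\ne a'}y_ay_{a'} .$$
Consequently
$$\max_j\sum_ag_j(w_a)\le\max_aF(w_a)+\Big(2\sum_j\sum_{a\ne a'}g_j(w_a)g_j(w_{a'})\Big)^{1/2}. \tag{6}$$

Consider the first term of (6). Given $u$, the values $F(w_a)$ are independent, with a common quantile function $\varphi$. Their expected maximum is
$$\int_0^1\varphi(y)\,sy^{s-1}dy\le s\,\theta_s\Big(\int_0^1\varphi^2\Big)^{1/2}.$$
Averaging over $u$ gives $\mathbb E\max_aF(w_a)\le s\theta_s\sqrt k$.

For the second term, let $\bar g_j(v)=\mathbb E_rg_j(v,r)$. The support of $g_j$ has measure at most $\kappa^2$. So the set $B=\{v:\Pr_r[g_j(v,r)\ne0]>\kappa\}$ has measure at most $\kappa$, and Cauchy–Schwarz gives $\|\mathbf 1_{B^c}\bar g_j\|\le\sqrt\kappa\le\delta$. For $a\ne a'$, Lemma 7 then gives
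$$\mathbb E\big[\mathbf 1_{\mathcal E}\,g_j(w_a)g_j(w_{a'})\big]\le\|P_0\bar g_j\|^2\le4\delta^2 .$$
Thus the second term contributes at most $3s\delta\sqrt k$ on $\mathcal E$.

Altogether,
$$\mathrm{Val}\le\sqrt k\Big(\theta_s+3\delta+\sqrt{(s+1)\zeta}\Big)+\frac1\kappa .$$
Choose $\epsilon'$, $\delta$ and $\zeta$ small. The constant $\kappa$ does not depend on $k$. So for all large $k$, the ratio of the NO bound to the YES bound is below $\theta_s+\epsilon$. ■

### 4.3. All values of $s$ and $k$ – Proof of Theorem 2(b)

The preceding reduction needs $k$ to be much larger than $s$. To remove this requirement, we let a word be a large multiset of vertices.

Fix a small absolute constant $\epsilon\le1/4$ for Theorem 4. Put
$$\Lambda=\ln(ek/t),\qquad p=2\lceil\ln(ek)/\Lambda\rceil,\qquad \rho=\frac1{2\sqrt p},\qquad \delta=\frac1{\sqrt k},\qquad D=\lceil\log_2k\rceil .$$
Let $\kappa$ be given by Lemma 7. We then choose, in this order, a large integer $N$, a small $\zeta$, and a small $\gamma$. None of them depends on the graph. Set $q=kN$.

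The words are the multisets of $N$ vertices, and $\nu$ is the image of $\mu^N$. Functions of words are therefore symmetric functions on $V^N$.

To generate a document, draw $u\sim\mu^N$ and then draw $t$ words independently. In each word, independently for each $l\le N$:

- with probability $\rho$, the $l$-th vertex is drawn from $P(u_l,\cdot)$;
- otherwise it is drawn from $\mu$.

The order of the vertices is then forgotten. The documents are $t$-sparse, and hence $s$-sparse.

*YES case.* For $j\le k$, let $f_j$ be $\sqrt k$ times the indicator that the word meets $S_j$. Then $\|f_j\|^2\le kN/q=1$.

With probability at least $1-1/e$, some $u_l$ lies in $S_1\cup\dots\cup S_k$. Condition on the first such $l$ and on the part $S_j$ containing $u_l$. Each word then meets $S_j$ with probability at least $\rho(1-2\epsilon)$. Hence
$$\mathrm{Val}\ge\frac{\rho\sqrt k}4=\frac18\sqrt{k/p}. \tag{7}$$

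*NO case.* Let $E$ denote the expectation operator on $L^2(\mu)$, and let $\Pi=I-E$. The conditional mean of $f(w_a)$ given $u$ is $Tf(u)$, where
$$T=(E+\rho\,\Pi P\Pi)^{\otimes N}.$$
Define $T_0$ in the same way, with $P_0$ in place of $P$.

**Lemma 8** *If $N$ is large enough, then for every symmetric $f$ with $\|f\|\le1$ we can write $T_0f=F_1+F_2$, where $\|F_1\|_p\le4$ and $\|F_2\|_2\le3/\sqrt k$.*

**Proof** Call a function on $V^m$ *degenerate* if it has mean zero in each variable. For symmetric degenerate $\phi$, put
$$\mathcal U_m(\phi)=\binom Nm^{-1/2}\sum_{|I|=m}\phi(u_I).$$
The maps $\mathcal U_m$ are isometries with orthogonal ranges. The Hoeffding decomposition of $f$ is $\sum_m\mathcal U_m(\phi_m)$, with $\sum_m\|\phi_m\|^2\le1$. It gives
$$T_0f=\sum_m\rho^m\,\mathcal U_m(\Pi^{\otimes m}\psi_m),\qquad \psi_m=P_0^{\otimes m}\phi_m .$$

*Truncating the kernels.* We claim that $\|\mathbf 1_BP_0^{\otimes m}\|\le m\delta$ whenever $\mu^m(B)\le\kappa^m$. The case $m=1$ is Lemma 7. For $m>1$, the first coordinates whose fibres in $B$ have measure above $\kappa^{m-1}$ form a set of measure at most $\kappa$. They contribute at most $\delta$. By induction on each fibre, the rest contribute at most $(m-1)\delta$.

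Apply the claim to $B=\{|\psi_m|>\kappa^{-m/2}\}$, and put $\chi_m=\Pi^{\otimes m}(\mathbf 1_{B^c}\psi_m)$. This function is symmetric and degenerate, and
$$\|\chi_m\|\le1,\qquad \|\chi_m\|_\infty\le(2/\sqrt\kappa)^m,\qquad \|\Pi^{\otimes m}\psi_m-\chi_m\|\le m\delta .$$
Let $F_1=\sum_{m\le D}\rho^m\,\mathcal U_m(\chi_m)$ and $F_2=T_0f-F_1$. Since $\rho\le1/2$,
$$\|F_2\|_2\le\sum_m m2^{-m}\delta+2^{-D}\le3/\sqrt k .$$

*Bounding the moments.* For $1\le m\le D$, expand $\mathbb E\,\mathcal U_m(\chi_m)^p$ as a sum over tuples $(I_1,\dots,I_p)$. There are three kinds of terms.

1. If some index occurs exactly once, the term vanishes by degeneracy.
2. If every index that occurs does so exactly twice, repeated Cauchy–Schwarz bounds the expectation by $\|\chi_m\|^p\le1$. The number of such tuples is at most $\mathbb E\big(\sum_{|I|=m}\prod_{l\in I}\varepsilon_l\big)^p$, where the $\varepsilon_l$ are independent signs. By the inequality of (Bonami, 1970), a degree-$m$ polynomial $g$ in such signs has $\|g\|_p\le(p-1)^{m/2}\|g\|_2$. So there are at most $p^{pm/2}\binom Nm^{p/2}$ such tuples.
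3. Every other tuple uses at most $(pm-1)/2$ distinct indices. Since $\chi_m$ is bounded, these tuples contribute $O(N^{-1/2})$ after normalization. The implied constant depends only on $p$, $D$ and $\kappa$.

For large $N$ this yields $\|\mathcal U_m(\chi_m)\|_p\le2p^{m/2}$, which also holds for $m=0$. Hence $\|F_1\|_p\le2\sum_m2^{-m}=4$. ■

**Putting it all together.** Fix feasible $f_1,\dots,f_k$ in the NO case.

1. The $t$ words are independent given $u$. By a variance bound, replacing each average $\frac1t\sum_af_j(w_a)$ by $Tf_j(u)$ costs at most $\sqrt{k/t}$.
2. Replacing each $f_j$ by $\min(f_j,k)$ costs at most $\sum_j\mathbb E(f_j-k)_+\le1$.
3. The kernels of $\Pi P\Pi$ and $\Pi P_0\Pi$ differ by at most $8\zeta$ in $L^1(\mu\times\mu)$. So replacing $T$ by $T_0$ now costs at most $k^2\big((1+8\zeta)^N-1\big)$, which is at most $1$ for small $\zeta$.
4. Lemma 8 gives $\mathbb E\max_jT_0f_j\le4k^{1/p}+3$.

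Our choice of $p$ ensures $k^{1/p}\le\sqrt{ek/t}$. Therefore
$$\mathrm{Val}\le\sqrt{k/t}+4k^{1/p}+5\le13\sqrt{k/t}.$$
Since $p\le4\ln(ek)/\Lambda$, the ratio of this bound to (7) is at most $104\sqrt{p/t}\le208\,\tau(s,k)$. Any $C_0>208$ proves the theorem. ■

## 5. Applications of the results

### 5.1. Text clustering

Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. By Theorem 2, no polynomial-time seeding, followed by polynomially many Lloyd-type iterations, guarantees a constant fraction of the optimal similarity on all bag-of-words data. A proof of near-optimality for text must therefore use more than nonnegativity. Lloyd-type iterations never decrease $Q$, so our guarantees survive when our centers are used as seeds.

### 5.2. Short records and many clusters

(Pratap et al., 2018) also motivate fast seeding by recommendation systems, and by nearest neighbour search with $k\approx\sqrt n$. If each nonnegative record contains at most $s$ items, Theorem 3(b) gives a ratio independent of $n$, $d$ and $k$, in nearly linear time. The guarantee concerns clustering quality, not the recall of a search index built from the clusters.

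## 6. Concluding Remarks

Under SSEH, we determined the approximability of Spherical k-means on nonnegative data. The answer is exact for fixed sparsity as $k$ grows, and tight up to a constant for every fixed pair $(s,k)$. These are worst-case results, and we report no experiments.

Three questions remain open. We have not determined the exact constant for a given pair $(s,k)$. When $k$ is part of the input and frequent words are allowed, a gap remains between $1/(\sqrt{2s-1}+2)$ and $1/\sqrt{2s-1}$. Finally, we do not know how to prove the hardness results without SSEH.

## References

N. Alon, Y. Azar, G. Woeginger, and T. Yadid. Approximation schemes for scheduling on parallel machines. *Journal of Scheduling*, 1998.

D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

O. Bachem, M. Lucic, S. H. Hassani, and A. Krause. Fast and provably good seedings for k-means. In *NIPS*, 2016.

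A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM Journal on Computing*, 2014.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. In *STOC*, 2006.

I. S. Dhillon and D. S. Modha. Concept decompositions for large sparse text data using clustering. *Machine Learning*, 2001.

E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Annals of Statistics*, 1983.

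Y. Endo and S. Miyamoto. Spherical k-means++ clustering. In *MDAI*, 2015.

E. J. Gumbel. The maxima of the mean largest value and of the range. *Annals of Mathematical Statistics*, 1954.

H. O. Hartley and H. A. David. Universal bounds for mean range and extreme observation. *Annals of Mathematical Statistics*, 1954.

S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 2009.

J. Kleinberg, C. Papadimitriou, and P. Raghavan. A microeconomic view of data mining. *Data Mining and Knowledge Discovery*, 1998.

J. Knittel, S. Koch, and T. Ertl. Efficient sparse spherical k-means for document clustering. arXiv:2108.00895, 2021.

R. Pratap, A. Deshmukh, P. Nair, and T. Dutt. A faster sampling algorithm for spherical k-means. In *ACML*, PMLR 95:343–358, 2018.

P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.

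A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

E. Schubert, A. Lang, and G. Feher. Accelerating spherical k-means. arXiv:2107.04074, 2021.

P. Shah, S. Agrawal, and R. Jaiswal. A new rejection sampling approach to k-means++ with improved trade-offs. arXiv:2502.02085, 2025.
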